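\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}
\title{On the Cost of Per-Client Resilience in Cyclic Hierarchical Secure Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns one-round hierarchical secure aggregation in which each of $K$ clients is cyclically connected to $d$ of $K$ relays. Weng \emph{et al.} recover the sum of all inputs when $s$ relays fail in the whole network, at client rate $d/(d-s)$ and relay rate $1/(d-s)$. We require recovery whenever each client loses at most $s$ of its own relays, which is the most that this client rate can support. For $K\ge3d$, $1\le s\le d-2$ and uniform finite-field inputs, we show that the client rate need not increase, and that the optimal relay rate is then exactly $(d+1)/(2(d-s))$. At this client rate, our key rates are optimal up to a factor $1+O(d/K)$. Under the same assumptions, if the clients may raise their redundancy by a factor $1+\eps$ with $0<\eps\le1$, the optimal relay rate is $\min\{d,1/\eps\}/(d-s)$, up to a constant factor for $s\le d/2$ and a factor $O(\log^2d)$ otherwise. Our schemes are linear, and the lower bounds also hold for nonlinear schemes.
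\end{abstract}

\section{Introduction}
\subsection{Hierarchical Federated Learning (HFL)}
In HFL, clients reach the server through relays that combine their model updates. Connecting a client to several relays protects its update against outages. Gradient codes \cite{tandon,ye} exploit this redundancy at little cost. With $d$ cyclically assigned relays per client, the exact sum survives any $s$ failures, while every link carries only a fraction $1/(d-s)$ of a model.

However, the budget $s<d$ is shared by the entire network, whatever its size. For $s=1$, the guarantee is lost once two distant relays fail, even though no client is affected by both. In a large network it is more natural to give each client its own budget.

\subsection{Information-Theoretic Secure Aggregation}
Following the formulation of secure aggregation by Zhao and Sun \cite{zhao}, Zhang \emph{et al.} \cite{zhang} found the rate region of hierarchical secure aggregation (HSA) with cyclic association, $d<K$ and reliable links. The work closest to ours is that of Weng \emph{et al.} \cite{weng}, who add $s$ failures in total. Building on \cite{ye}, they recover the sum of \emph{all} inputs in one round with a linear scheme. The later protocol of \cite{li} handles user and relay dropouts in two rounds.

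Per-client failure budgets have been studied when every client is connected to every relay. The schemes of \cite{prakash,sasidharan} trade the loads of the two hops against each other, and Lu \emph{et al.} \cite{lu} obtain the secure capacity when relays can talk to one another. To our knowledge, the corresponding limits for the network of \cite{weng} have not been determined. There, a relay must aggregate without knowing which other relays have failed. The cut-set bound on its rate is $1/(d-s)$, while forwarding erasure-coded inputs costs $d/(d-s)$, a gap of a factor $d$.

\subsection{Our Contributions}
We determine how far the resilience in \cite{weng} can be extended and at what cost. The results assume $K\ge3d$ clients and $1\le s\le d-2$, and the lower bounds assume uniform finite-field inputs.
\begin{itemize}
\item We construct a secure scheme that has the client rate of \cite{weng} and tolerates $s$ failures \emph{per client}. This includes patterns with $s\lfloor K/d\rfloor$ failures in total. No further pattern can be added at this client rate.
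\item We prove that its relay rate, $(d+1)/2$ times the cut-set bound, is exactly optimal at this client rate, even among nonlinear schemes. Its key rates are optimal up to a factor $1+O(d/K)$.
\item We show that raising the clients' redundancy by a factor $1+\eps\le2$ changes the factor $(d+1)/2$ to order $\min\{d,1/\eps\}$. The bounds match up to a constant for $s\le d/2$ and up to $O(\log^2d)$ otherwise.
\end{itemize}

\section{Problem Formulation}\label{sec:model}
There are $K$ clients and $K$ relays, both indexed modulo $K$. Write $[a,b]=\{a,\dots,b\}$ and $[K]=[1,K]$. The relays of client $k$ and the clients of relay $m$ are
\[
\cR_k=[k-d+1,k],\qquad \cU_m=[m,m+d-1].
\]
Throughout, we assume
\begin{equation}\label{eq:range}
K\ge3d,\qquad s\ge1,\qquad n\triangleq d-s\ge2 .
\end{equation}
The inputs $\Theta_k$ are independent and uniform on $\F_p^L$ for a prime $p$, and $\Sigma=\sum_k\Theta_k$. Client $k$ holds a key $S_k$, derived from a source key $S_\Sigma$ that is independent of the inputs. It sends a function $X_{m,k}$ of $(\Theta_k,S_k)$ to each $m\in\cR_k$. Relay $m$ sends a function $Y_m$ of $\{X_{m,k}\}_{k\in\cU_m}$. These functions need not be linear. A set in a subscript denotes the corresponding tuple.

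As in \cite{weng}, a relay \emph{fails} if it misses an incoming message or if its own message is lost. The other relays are \emph{alive} and form a set $\cV$. We call $\cV$ \emph{admissible} if $|\cV\cap\cR_k|\ge n$ for every $k$.

\noindent\textbf{Correctness.} We require
\begin{equation}\label{eq:correct}
H(\Sigma\mid Y_{\cV})=0\quad\text{for every admissible }\cV.
\end{equation}
In \cite{weng}, this is required only when $|\cV|\ge K-s$.

\noindent\textbf{Security.} Even if no link fails, a relay must learn nothing and the server must learn only the sum:
\begin{align}
I(\Theta_{[K]};X_{m,\cU_m})&=0\quad\text{for every }m,\label{eq:relaysec}\\
I(\Theta_{[K]};Y_{[K]}\mid\Sigma)&=0.\label{eq:serversec}
\end{align}

\noindent\textbf{Performance metrics.} A tuple $(R_1,R_2,R_S,R_{S_\Sigma})$ is achievable if, for some $L$, a scheme satisfies \eqref{eq:correct}--\eqref{eq:serversec} and, for all $k$,
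\begin{align*}
\sum_{m\in\cR_k}H(X_{m,k})&\le R_1,& \frac1K\sum_mH(Y_m)&\le R_2,\\
H(S_k)&\le R_S,& H(S_\Sigma)&\le R_{S_\Sigma},
\end{align*}
in units of $L\log p$. Let $\mathcal C^*$ be the closure of the set of achievable tuples. Every scheme has $R_1\ge d/n=1+s/n$ (Section~\ref{sec:prelim}), so we write
\begin{equation}\label{eq:eps}
R_1=1+(1+\eps)\frac sn,\qquad\eps\ge0.
\end{equation}
Let $R_2^*(\eps)$ be the infimum of $R_2$ over the tuples in $\mathcal C^*$ with this $R_1$.

\section{Main Results}
\begin{theorem}\label{thm:exact}
In the model of Section~\ref{sec:model}, under \eqref{eq:range},
\[
R_2^*(0)=\frac{d+1}{2n}.
\]
More precisely, a linear scheme achieves
\begin{equation}\label{eq:tuple}
\Big(\frac dn,\ \frac{d+1}{2n},\ \frac{n+1}{2n},\ \frac{K(n+1)}{2n}-1\Big),
\end{equation}
and every tuple in $\mathcal C^*$ with $R_1=d/n$ has $R_2\ge\frac{d+1}{2n}$ and
\begin{equation}\label{eq:keybound}
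\min\{KR_S,\,R_{S_\Sigma}\}\ge\frac{(K-d)(n+1)}{2n}-1 .
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:trade}
Under the same assumptions, for $0<\eps\le1$,
\[
\frac1{700}\min\Big\{d,\frac1\eps\Big\}\le nR_2^*(\eps)\le\min\Big\{\frac{d+1}2,\frac\gamma\eps\Big\},
\]
where $\gamma=\min\{8d/n,\,6c\}$ and $c=2\lceil\log_2d\rceil(1+\lfloor\log_2n\rfloor)$. In particular, $\gamma\le16$ if $s\le d/2$.
\end{theorem}

\begin{remark}
Condition \eqref{eq:correct} cannot be strengthened at $R_1=d/n$. By \eqref{eq:dev} below, tolerating $s$ failures in total already forces every link to carry exactly a fraction $1/n$ of an input, given the keys. A client with fewer than $n$ alive relays therefore cannot be included in the sum. This parallels maximal recoverability in storage codes \cite{gopalan}.
\end{remark}

\begin{remark}
The lower bounds on $R_2$ do not use security, and they use only patterns with at most $2s$ failures in total. The full cost in Theorem~\ref{thm:exact} is thus incurred by the admissible patterns with at most $2s$ failures.
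\end{remark}

\begin{remark}
Our schemes are correct and secure for every input distribution. For entries in $\{0,\dots,q-1\}$ and $p>K(q-1)$, they deliver the integer sum, as in \cite{weng}.
\end{remark}

\section{Achievability}
\subsection{Example}
Let $K=10$, $d=3$, $s=1$, $L=2$ and $p\ge3$. View each input as a polynomial of degree at most one, and pair the clients as $(1,2),\dots,(9,10)$. Draw five uniform polynomials $Z_1,Z_3,\dots,Z_9$ of degree at most one with sum zero, and five independent uniform scalars $z_1,z_3,\dots,z_9$. The first pair forms
\[
\tilde\Theta_1=\Theta_1+Z_1-z_1,\qquad\tilde\Theta_2=\Theta_2+z_1 .
\]
Here $\cR_1=\{9,10,1\}$ and $\cR_2=\{10,1,2\}$. Each client sends one evaluation to each of its relays. With $F_1=\tilde\Theta_1+\tilde\Theta_2$, the relays forward
\[
\begin{array}{c|cccc}
\text{relay}&9&10&1&2\\\hline
\text{symbol}&\tilde\Theta_1(0)&F_1(1)&F_1(2)&\tilde\Theta_2(0).
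\end{array}
\]
If relays $10$ and $1$ are alive, the server interpolates $F_1$. If one of them fails, the other three relays are alive by admissibility, and relays $9$ and $2$ together supply $F_1(0)$. The other pairs act in the same way, and $F_1+F_3+\dots+F_9=\Sigma$.

Each relay sends two symbols, so $R_1=3/2$ and $R_2=1$. Any set of failures at mutual distance at least three is tolerated.

\subsection{General Scheme}
We work over a sufficiently large extension $\F$ of $\F_p$, by grouping input symbols. This changes neither sums nor rates.

\subsubsection{Rationale}
Two neighboring clients share $d-1$ relays and have one private relay each. If the two private relays use the same evaluation point, they jointly replace a shared relay whenever one is needed. To treat odd $K$ and to balance the keys, we pair half of each input with each neighbor. As in \cite{zhang,weng}, a key symbol is reused across relays.

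\subsubsection{Construction}
Choose $v_1,\dots,v_K\in\F^2$ such that cyclically consecutive vectors are linearly independent. For instance, alternate $(1,0)$ and $(0,1)$, and use $(1,1)$ once if $K$ is odd. Each input has $2n$ symbols, viewed as a pair of polynomials of degree less than $n$. It can be written uniquely as
\[
\Theta_k=A_kv_{k-1}+B_kv_k,\qquad\deg A_k,\ \deg B_k<n .
\]
Draw polynomials $Z_1,\dots,Z_K$ of degree less than $n$ uniformly subject to $\sum_kZ_kv_k=0$, and independent uniform scalars $z_1,\dots,z_K$. Client $k$ holds $S_k=(Z_k-z_k,\,z_{k-1})$ and forms
\[
\tilde A_k=A_k+z_{k-1},\qquad\tilde B_k=B_k+Z_k-z_k .
\]
Put $F_k=\tilde B_k+\tilde A_{k+1}=B_k+A_{k+1}+Z_k$, and fix distinct $\omega_0,\dots,\omega_{d-1}\in\F$. Every pair $(k,k+1)$ proceeds as follows.
\begin{itemize}
\item For $1\le i\le d-1$, the shared relay $k-d+1+i$ receives $\tilde B_k(\omega_i)$ and $\tilde A_{k+1}(\omega_i)$, and forwards $F_k(\omega_i)$.
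\item Relay $k-d+1$ receives and forwards $\tilde B_k(\omega_0)$.
\item Relay $k+1$ receives and forwards $\tilde A_{k+1}(\omega_0)$.
\end{itemize}

\subsubsection{Achievability Proof}
In an admissible pattern, at least $n-1$ shared relays of each pair are alive. If exactly $n-1$ are, then both private relays are alive, and they yield $F_k(\omega_0)$. The server thus has $n$ evaluations of every $F_k$, and computes $\sum_kF_kv_k=\Sigma$.

\textit{Relay Security:} The constraint on the $Z_k$ can be solved for two consecutive indices outside $\cU_m$. Hence the $Z_k$ with $k\in\cU_m$ are independent and uniform. The two symbols that relay $m$ receives from client $k$ are masked by $z_{k-1}$ and by an evaluation of $Z_k-z_k$. These $2d$ masks are independent and uniform, which gives \eqref{eq:relaysec}.

\textit{Server Security:} The messages $Y_{[K]}$ are a function of $\{F_k,\tilde A_{k+1}(\omega_0)\}_{k\in[K]}$. For fixed inputs, $(F_k)_k$ is uniform subject to $\sum_kF_kv_k=\Sigma$. Because of the $z_k$, the vector $(\tilde A_{k+1}(\omega_0))_k$ is uniform and independent of it. So the law of $Y_{[K]}$ depends only on $\Sigma$, which gives \eqref{eq:serversec}.

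\textit{Metrics:} Per $2n$ input symbols, a client sends $2d$ symbols, a relay sends $(d-1)+2$, an individual key has $n+1$, and the source key has $(K-2)n+K$. This is \eqref{eq:tuple}.

\subsection{Schemes With Additional Redundancy}\label{sec:slack}
We now prove $nR_2^*(\eps)\le\gamma/\eps$. Let $\tilde\Theta_k=\Theta_k+S_k$, where the keys are uniform subject to $\sum_kS_k=0$. Any $K-1$ masked inputs are independent of the inputs, and the law of all $K$ depends only on $\Sigma$. Every scheme that operates on the masked inputs is therefore secure.

Partition the clients into $\lceil K/b\rceil\le2K/b$ arcs of at most $b\le d$ consecutive clients. It suffices to recover $\sigma_J=\sum_{k\in J}\tilde\Theta_k$ for each arc $J$. Relay messages will be linear in the masked inputs, and each client sends a relay its own summand of that message.

\subsubsection{Shared Relays Only}
Take $b=1+\lfloor\eps n/2\rfloor$ and inputs of $n-b+1$ symbols, viewed as polynomials. At least $d-b+1$ relays hear all of $J$. Let exactly that many send distinct evaluations of $\sigma_J$. At most $s$ of them fail, so $\sigma_J$ is recovered. The client rate is $1+s/(n-b+1)$, which is at most \eqref{eq:eps} and hence at most $2d/n$. Therefore
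\[
nR_2\le n\cdot\frac2b\cdot\frac{2d}n\le\frac{8d}{\eps n}.
\]
If $s<d/2$, then $8d/n<16\le6c$ and we are done.

\subsubsection{Using the Boundary Relays}
Let $s\ge d/2$. Take $b=1+\lfloor\eps s/c\rfloor$ and inputs in $\F^n$. A relay adjacent to $J$ hears all of $J$, a proper prefix, or a proper suffix. In the last two cases it has a \emph{boundary} between two clients of $J$. We use the halving technique familiar from range queries \cite{alon}.

Halve $J$ recursively down to single clients. Each internal node $u$ of the resulting tree is an interval with a split point. Let $\sigma_u^-$ and $\sigma_u^+$ be the sums of $\tilde\Theta_k$ over all clients of $J$ to the left and to the right of this point, so that $\sigma_u^-+\sigma_u^+=\sigma_J$. A relay \emph{belongs} to $u$ if its boundary is strictly inside $u$.

Assign a vector $w_m\in\F^n$ to each relay that hears all of $J$, and vectors $w_{u,1},\dots,w_{u,2n}$ to each node. Use distinct rows of a Vandermonde matrix, so that any $n$ of these vectors are independent. Also give each relay two evaluation points of its own. The messages are as follows.
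\begin{itemize}
\item A relay $m$ that hears all of $J$ sends $\langle w_m,\sigma_J\rangle$.
\item Suppose that a prefix relay belongs to $u$ and has its boundary at or to the right of the split. For each power of two $\kappa\le n$, it sends the values of $\sum_{i=1}^{2\kappa}\langle w_{u,i},\sigma_u^-\rangle x^{i-1}$ at its two points.
\item A suffix relay that belongs to $u$ and has its boundary at or to the left of the split does the same with $\sigma_u^+$.
\end{itemize}
Each relay sends at most $c$ symbols for $J$.

Let $f$ count the alive relays of the first kind. Let $\alpha_u$ and $\beta_u$ count those of the second and third kinds at $u$. If $\alpha_u,\beta_u\ge1$, the server interpolates both polynomials for the largest power of two $\kappa\le\min\{\alpha_u,\beta_u,n\}$. It obtains $2\kappa>\min\{\alpha_u,\beta_u,n\}$ values $\langle w_{u,i},\sigma_J\rangle$. It thus recovers $\sigma_J$ provided that
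\begin{equation}\label{eq:gain}
f+\sum_u\min\{\alpha_u,\beta_u\}\ge n .
\end{equation}
To verify this, let $n_u$ be the minimum, over the clients in $u$, of the number of their alive relays that belong to $u$. Then $n_u\ge n-f$ at the root and $n_u=0$ at a leaf. Consider an alive relay that belongs to $u$ and hears a client of the left child. It either belongs to that child or is counted by $\alpha_u$. So moving to the left child lowers $n_u$ by at most $\alpha_u$. Likewise, moving to the right child lowers it by at most $\beta_u$. Always taking the cheaper move proves \eqref{eq:gain}.

An arc has $2(|J|-1)$ prefix and suffix relays, and each of its clients is adjacent to $|J|-1$ of them. Hence $nR_1\le d+(b-1)c\le d+\eps s$, as \eqref{eq:eps} requires, and
\[
nR_2\le\frac{2d}b+2c\le\frac{2cd}{\eps s}+2c\le\frac{6c}\eps .
\]
Together with \eqref{eq:tuple}, this proves the upper bound in Theorem~\ref{thm:trade}.

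\section{Converse}
Fix any scheme with client rate at most \eqref{eq:eps}. Unless stated otherwise, all entropies in this section are \emph{conditioned on $S_\Sigma$} and measured in units of $(L\log p)/n$. Thus the inputs are independent with $H(\Theta_k)=n$, each $X_{m,k}$ is a function of $\Theta_k$, and $\frac1K\sum_mH(Y_m)\le nR_2$.

\subsection{Preliminaries}\label{sec:prelim}
Put $y_k(m)=H(X_{m,k})-1$. For $T\subseteq\cR_k$, let $y_k(T)$ and $|y_k|(T)$ be the sums of $y_k(m)$ and $|y_k(m)|$ over $T$. By \eqref{eq:eps}, $y_k(\cR_k)\le\eps s$.

Let $|T|=n$. Letting only $\cR_k\setminus T$ fail and revealing the other inputs shows that $X_{T,k}$ determines $\Theta_k$. So for disjoint $A,B\subseteq T$,
\begin{equation}\label{eq:mds}
H(X_{T,k})=n,\qquad0\le I(X_{A,k};X_{B,k})\le y_k(T).
\end{equation}
Averaging over $T$ gives $y_k(\cR_k)\ge0$, that is, $R_1\ge d/n$.

The $n$ smallest values of $y_k$ have a nonnegative sum. Hence the $s$ largest are nonnegative and sum to at most $\eps s$, and each remaining value is at most $\eps$. The positive values therefore sum to at most $\eps d$. Since the total is nonnegative,
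\begin{equation}\label{eq:dev}
|y_k|(\cR_k)\le2\eps d .
\end{equation}

We use two kinds of patterns. For an $n$-set $T\subseteq\cR_k$, define $\cV=\cV(k,T)$ as follows. A relay in the integer interval $[k-d+1,k+d]$ is alive if and only if it is congruent modulo $d$ to a member of $T$. All other relays are alive. Since $K\ge3d$, each $\cR_j$ meets this interval in a subinterval, so $\cV$ is admissible. Each client in $[k,k+d]$ has exactly $n$ alive relays.

Next, let $E\subseteq T$ and $E'\subseteq\cR_k\setminus T$ have equal size, with every member of $E$ preceding every member of $E'$. Put
\[
T'=(T\setminus E)\cup E',\qquad\cV'=(\cV\setminus E)\cup E' .
\]
To see that $\cV'$ is admissible, it suffices to consider the sets $\cR_j$ that meet $E$. If $j\le k$, the failures in $\cR_j$ are among the $s$ failures in $\cR_k$. If $j>k$, then $\cR_j\supseteq E'$, so its number of failures has not increased.

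The following lemma shows that the switch from $E$ to $E'$ also burdens relays that are alive in both patterns.

\begin{lemma}\label{lem:switch}
Let $M\subseteq T\setminus E$ with $|M|=|E|=|E'|=g$. Let $\Lambda\subseteq[k+1,k+d]$ be a set of clients with no relay in $E\cup E'$. Let $G$ be their messages to the relays in $\cV\setminus M$, and let $W$ be the inputs outside $\{k\}\cup\Lambda$. Then
\[
I(Y_M;\Theta_k\mid W,G)\ge g-y_k(T)-y_k(T')+y_k(M).
\]
\end{lemma}
\begin{IEEEproof}
Write $X_A$ for $X_{A,k}$, and put $C=T\setminus(M\cup E)$ and $\Omega=(W,G,X_C)$. By correctness for $\cV$ and $\cV'$, each of $X_E$ and $X_{E'}$ determines $\Sigma$ given $(\Omega,Y_M)$. Hence
\begin{align*}
H(\Sigma\mid\Omega,Y_M)&\le I(X_E;X_{E'}\mid\Omega,Y_M)\\
&\le I(X_E;X_{E'}\mid\Omega)+I(Y_M;\Theta_k\mid\Omega)\\
&\le I(X_E;X_{E'}\mid X_C)+I(Y_M;\Theta_k\mid W,G).
\end{align*}
The last step holds because $(W,G)$ is independent of $\Theta_k$ and $X_C$ is a function of $\Theta_k$. Revealing $X_M$ and all other inputs shows that the left side is at least $H(\Theta_k\mid X_{C\cup M})$. Since $|C\cup E\cup E'|=n$, \eqref{eq:mds} gives
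\begin{align*}
&H(\Theta_k\mid X_{C\cup M})-I(X_E;X_{E'}\mid X_C)\\
&\quad=2n-2H(X_C)-\sum_{A\in\{M,E,E'\}}H(X_A\mid X_C)\\
&\quad\ge g-2y_k(C)-y_k(M)-y_k(E)-y_k(E'),
\end{align*}
where we used $H(X_A)\le|A|+y_k(A)$ and $|C|=n-2g$. This is the claimed bound.
\end{IEEEproof}

\subsection{Proof of $R_2^*(0)\ge\frac{d+1}{2n}$}
In this and the next subsection, $\lesssim$, $\gtrsim$ and $\approx$ hide additive terms $O(\eps)$ whose constants depend only on $K$ and $d$. Letting $\eps\to0$ then gives the bounds for the closure $\mathcal C^*$. By \eqref{eq:mds} and \eqref{eq:dev}, $H(X_{m,k})\approx1$, and disjoint parts of any $n$ messages of one client have mutual information $\approx0$.

We first record how to remove side information. Let $\Lambda\subseteq\cU_m\setminus\{k\}$, and let $W$ be the inputs outside $\{k\}\cup\Lambda$. Let $G$ consist of $n-1$ messages of each client in $\Lambda$, none addressed to $m$. Then $I(G;Y_m,\Theta_k\mid W)\le I(G;X_{m,\Lambda})\approx0$, so
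\begin{equation}\label{eq:drop}
I(Y_m;\Theta_k\mid W,G)\lesssim I(Y_m;\Theta_k\mid W).
\end{equation}
Now expand $H(Y_m)=\sum_{i=1}^da_m(i)$, where
\[
a_m(i)=I(Y_m;\Theta_{m+i-1}\mid\Theta_{[m,m+i-2]}).
\]

\emph{Step 1: the last client.} Let $m\in\cR_k$. Given the other inputs, $Y_m$ is a function of $X_{m,k}$, and together with $n-1$ other messages of client $k$ it determines $\Theta_k$. Thus
\begin{equation}\label{eq:last}
I(Y_m;\Theta_k\mid\Theta_{\cU_m\setminus\{k\}})\approx1 .
\end{equation}
In particular, $a_m(d)\approx1$.

\emph{Step 2: consecutive clients.} Take $E=\{k-d+1\}$ and $E'=\{k-d+2\}$. Let $m\in[k-d+3,k]$. Since $2\le n\le d-1$, some $n$-set $T\subseteq\cR_k$ contains $E\cup\{m\}$ and avoids $E'$. Apply Lemma~\ref{lem:switch} with $M=\{m\}$ and $\Lambda=[k+2,m+d-1]$, and then \eqref{eq:drop}:
\begin{equation}\label{eq:middle}
I(Y_m;\Theta_k\mid\Theta_{[m,k-1]},\Theta_{k+1})\gtrsim1 .
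\end{equation}
The left side is at most $I(Y_m;\Theta_k,\Theta_{k+1}\mid\Theta_{[m,k-1]})$. Hence, for every $m$,
\begin{equation}\label{eq:pairs}
a_m(i)+a_m(i+1)\gtrsim1,\qquad1\le i\le d-2 .
\end{equation}

\emph{Step 3: two relays with one common client.} Let $P=k-d+2$ and $Q=k+1$, whose only common client is $k+1$. We claim that
\begin{equation}\label{eq:ends}
a_P(d-1)+a_Q(1)\gtrsim1 .
\end{equation}
Keep $E$ and $E'=\{P\}$. Take any $n$-set $T\subseteq\cR_k$ containing $E$ and avoiding $P$, and put $C=T\setminus E$. Then $Q\in\cV=\cV(k,T)$. Let $G=(G_1,G_2)$ be the messages from $\cU_Q$ to $\cV\setminus\{Q\}$, where $G_1=X_{C,k+1}$ and $G_2$ comes from the clients $[k+2,k+d]$. Let $W$ be the inputs outside $[k,k+d]$.

By correctness for $\cV$, the pair $(Y_Q,G)$ determines $\sum_{j\in\cU_Q}\Theta_j$. The inputs outside $\cU_Q$ are not needed for this, since they are independent of all these variables. By correctness for $\cV'$, the tuple $(W,X_{C,k},Y_P,Y_Q,G)$ determines $\Sigma$, and therefore $\Theta_k$. So
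\begin{align*}
1&\lesssim n-H(X_{C,k})\le I(\Theta_k;Y_P,Y_Q,G\mid W)\\
&=a_P(d-1)+I(\Theta_k;Y_Q,G\mid W,Y_P).
\end{align*}
The message $Y_P$ is a function of $(W,\Theta_k,X_{P,k+1})$, and $(W,\Theta_k)$ is independent of $\Theta_{\cU_Q}$. The last term is thus at most
\begin{align*}
I(X_{P,k+1};Y_Q,G)&\le I(X_{P,k+1};G_1)+I(\Theta_{k+1};Y_Q\mid G)\\
&\lesssim I(\Theta_{k+1};Y_Q\mid G_2)\lesssim a_Q(1).
\end{align*}
Here we used \eqref{eq:mds} for the $n$-set $C\cup\{P\}$, the fact that $G_1$ is a function of $\Theta_{k+1}$, and \eqref{eq:drop}. This proves \eqref{eq:ends}.

Let $\bar a(i)$ be the average of $a_m(i)$ over $m$. Adding the averages of the $d-2$ inequalities \eqref{eq:pairs} and of \eqref{eq:ends} gives $2\sum_{i<d}\bar a(i)\gtrsim d-1$. With $\bar a(d)\approx1$, we obtain $nR_2\gtrsim(d+1)/2$.

\subsection{Proof of the Key Bound \eqref{eq:keybound}}
Write $Y=Y_{[K]}$ and $W_0=\Theta_{[k-d+1,k-1]}$. Since $Y_m$ depends on $\Theta_k$ only through $X_{m,k}$, \eqref{eq:last} and \eqref{eq:middle} give
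\[
H(X_{m,k}\mid Y_m,W_0,\Theta_{k+1})\approx0,\qquad m\in\cR_k\setminus\{k-d+2\}.
\]
These $d-1\ge n$ messages determine $\Theta_k$, so
\begin{equation}\label{eq:key1}
I(Y;\Theta_k\mid W_0,\Theta_{k+1})\approx n .
\end{equation}
Let $P$ and $Q$ be as in Step 3. Expanding $H(Y_P\mid W_0)$ in both orders and using \eqref{eq:last} gives $I(Y_P;\Theta_{k+1}\mid W_0)\approx a_P(d-1)$. Since $n\ge2$, we also have $I(Y_P;Y_Q\mid W_0)\le I(X_{P,k+1};X_{Q,k+1})\approx0$. Therefore
\begin{equation}\label{eq:key2}
I(Y_P,Y_Q;\Theta_{k+1}\mid W_0)\gtrsim a_P(d-1)+a_Q(1)\gtrsim1 .
\end{equation}
Together, \eqref{eq:key1} and \eqref{eq:key2} give $I(Y;\Theta_k,\Theta_{k+1}\mid W_0)\gtrsim n+1$. For $d\le k<K$, replacing $W_0$ by $\Theta_{[1,k-1]}$ can only increase this quantity, because the inputs are independent. The chain rule over $k=d,d+2,\dots$ yields $H(Y)\gtrsim(K-d)(n+1)/2$.

Finally, drop the implicit conditioning on $S_\Sigma$. By \eqref{eq:serversec}, $I(Y;\Theta_{[K]})\le H(\Sigma)=n$, so
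\[
H(S_{[K]})\ge H(Y\mid\Theta_{[K]})\ge H(Y\mid S_\Sigma)-n .
\]
The left side is at most $n\min\{KR_S,R_{S_\Sigma}\}$. This completes the proof of Theorem~\ref{thm:exact}.

\subsection{Proof of $nR_2^*(\eps)\ge\frac1{700}\min\{d,1/\eps\}$}
Each use of \eqref{eq:drop} pays for the redundancy of all later clients, which is too lossy here. The next lemma pays only once per client and pattern. Its proof uses conditionally independent copies, as in \cite{zy}.

\begin{lemma}\label{lem:copy}
Let the tuples $(\xi_j,G_j^1,\dots,G_j^r)$, $j\in[t]$, be independent, and let $Y$ be a function of $\xi_{[t]}$. For any indices $i(j)\in[r]$,
\[
H(Y)\ge\sum_{j=1}^t\Big(I\big(Y;\xi_j\mid\xi_{<j},G_{>j}^{i(j)}\big)-\sum_{i=1}^rI(\xi_j;G_j^i)\Big).
\]
\end{lemma}
\begin{IEEEproof}
Every term depends only on the laws of the pairs $(\xi_j,G_j^i)$. We may thus assume that $G_j^1,\dots,G_j^r$ are independent given $\xi_j$. Their tuple $G_j$ then satisfies $I(\xi_j;G_j)\le\sum_iI(\xi_j;G_j^i)$. Now $H(Y)\ge\sum_jI(Y;\xi_j\mid\xi_{<j},G_{[t]})$, and the $j$th summand equals
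\[
I(\xi_j;Y,\xi_{<j},G_{[t]})-I(\xi_j;G_j).
\]
The first of these terms is at least $I(Y;\xi_j\mid\xi_{<j},G_{>j}^{i(j)})$.
\end{IEEEproof}

We will apply $t$ switches to the same set $M$ of $g$ relays, using only $r$ periodic patterns.

\emph{Parameters.} Let $\nu$ be the largest power of two not exceeding $\min\{n/2,s\}$. Then $3\nu\le d$ and $\min\{n,s\}<4\nu$. For a power of two $t\le d/3$, put
\[
g=\max\{1,\nu/t\},\quad r=\max\{1,t/\nu\},\quad b=\lfloor d/(3t)\rfloor .
\]
Then $tg=r\nu$, $r\le t$, and $b\ge\max\{g,d/(6t)\}$.

\emph{Random switches.} Choose $k_0\in[K]$ uniformly and select the clients $k_j=k_0+2bj$, $j\in[t]$. Divide $\cR_{k_1}$, from the left, into $2t$ runs of $b$ relays and a remainder. The remainder has at least $d/3$ relays, each adjacent to all selected clients. Runs $2j-1$ and $2j$ are adjacent to $k_j$ but to no later selected client. Independently choose uniform $g$-subsets $E_j$ of run $2j-1$, $E_j'$ of run $2j$, and $M$ of the remainder.

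Split $[t]$ into $r$ classes of size $\nu/g$, and let $i(j)$ be the class of $j$. For each class $i$, form a set $T_i$ of $n$ residues modulo $d$ as follows.
\begin{itemize}
\item Include the $g+\nu\le n$ residues of $M$ and of the $E_j$ in the class.
\item Exclude the $\nu\le s$ residues of the $E_j'$ in the class.
\item Choose the other members uniformly from the remaining residues.
\end{itemize}
For a selected client $k$, we identify $\cR_k$ with the residues modulo $d$.

\emph{Applying the lemmas.} Condition on the inputs of the unselected clients. Then $Y_M$ is a function of the variables $\xi_j=X_{M,k_j}$. Put $G_j^i=X_{T_i\setminus M,k_j}$, so that $I(\xi_j;G_j^i)\le y_{k_j}(T_i)$ by \eqref{eq:mds}.

Apply Lemma~\ref{lem:switch} with $k=k_j$, $T=T_{i(j)}$, $E=E_j$, $E'=E_j'$ and $\Lambda=\{k_{j+1},\dots,k_t\}$. Its left side equals $I(Y_M;\xi_j\mid\xi_{<j},G_{>j}^{i(j)})$, because $Y_M$ depends on each selected input only through the corresponding $\xi$. Note that $y_k(T')=y_k(T)-y_k(E)+y_k(E')$ and that every $y_k(T_i)$ is nonnegative. With $D=\bigcup_j(E_j\cup E_j')$, Lemma~\ref{lem:copy} therefore gives
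\begin{equation}\label{eq:sum}
H(Y_M)\ge\sum_{j=1}^t\Big(g-3\sum_{i=1}^ry_{k_j}(T_i)-|y_{k_j}|(M\cup D)\Big).
\end{equation}

\emph{Averaging.} Fix $k_0$ and a selected client $k$. A residue lies in $M$ with probability at most $3g/d$, and in $D$ with probability at most $g/b\le6tg/d$. By \eqref{eq:dev},
\[
\mathbb E\,|y_k|(M)\le6g\eps,\qquad\mathbb E\,|y_k|(D)\le12tg\eps .
\]
Given $M$ and $D$, every unconstrained residue joins $T_i$ with the same probability
\[
\pi=\frac{n-g-\nu}{(n-g-\nu)+(s-\nu)},
\]
where $\pi=0$ if there is no such residue. Since $\pi(s-\nu)\le\min\{n,s\}<4\nu$, we have $\pi s\le5\nu$. Let $D_i$ be the part of $D$ in class $i$. Then
\begin{align*}
\mathbb E[y_k(T_i)\mid M,D]&\le\pi\,y_k(\cR_k)+|y_k|(M\cup D_i)\\
&\le5\nu\eps+|y_k|(M\cup D_i).
\end{align*}
Summing over $i$ gives
\[
\mathbb E\sum_iy_k(T_i)\le(5r\nu+6rg+12tg)\eps\le23tg\eps .
\]
Because $k_0$ is uniform, all relays are equally likely to lie in $M$, so $\mathbb E\,H(Y_M)\le gnR_2$. Taking expectations in \eqref{eq:sum}, we obtain
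\begin{equation}\label{eq:final}
nR_2\ge t(1-87t\eps).
\end{equation}

Let $x=\min\{d/3,1/(174\eps)\}$. If $x\ge1$, take the largest power of two $t\le x$. Then \eqref{eq:final} gives
\[
nR_2\ge t/2>x/4\ge\min\{d,1/\eps\}/696 .
\]
If $x<1$, then $1/\eps<174$, and it suffices to show $nR_2\ge1$. This holds because the outputs of any $n$ consecutive relays determine one input given all the others, so their entropies sum to at least $n$. The bound is continuous in $\eps$ and thus extends to $\mathcal C^*$. This completes the proof of Theorem~\ref{thm:trade}.

\section{Conclusion}
For $K\ge3d$ and $1\le s\le d-2$, cyclic HSA can tolerate $s$ failures per client at the client rate previously used for $s$ failures in total. With uniform finite-field inputs, the relay rate must then grow by exactly a factor $(d+1)/2$, and additional client redundancy reduces this factor as described by Theorem~\ref{thm:trade}. Three gaps remain open: the constants in Theorem~\ref{thm:trade}, its polylogarithmic factor when $s$ is close to $d$, and the additive $O(d)$ gap in the source key rate.

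\end{document}
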